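# Optimal Snapshots for the Extrapolation of Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic algorithms are usually extrapolated from a few stored iterates, or snapshots, taken at regular intervals. We ask when these snapshots should be taken. For noisy gradient iterations on quadratics, we find the shortest run from which $k$ snapshots give a prescribed accuracy, over all schedules and all estimators, with its exact asymptotic constant. Memory and noise enter through a single number, $k/\vartheta_3(q)^2$, where $\vartheta_3$ is Jacobi's theta function and $q^k$ is the relative noise floor. Optimal times are values of the elliptic function $\operatorname{dn}$, and at fixed $q$ their limiting distribution is unique. We give explicit weights, and show that regularized nonlinear acceleration on these snapshots reaches the same constant at high accuracy.

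## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is a strongly convex quadratic with inverse condition number $\kappa$. We run $T$ fixed-step gradient iterations with the noisy oracle $\nabla f(x)+\varepsilon$, store $k$ iterates, and estimate the minimizer from them.

Regularized nonlinear acceleration (RNA) builds such an estimate as an affine combination of the iterates [Scieur et al., 2016]. Scieur et al. [2017] analyze it under noise, and recover the Chebyshev rate when the relative noise level $\tau$ tends to zero with $k$ fixed. Their analysis uses consecutive iterates. Their finite-sum experiments instead keep ten equally spaced snapshots, to limit the cost of extrapolation. This leaves open the choice of the snapshot times. Late snapshots are closer to the optimum, but snapshots that are close to each other need large weights, which amplify the noise.

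Barré et al. [2020] bound the Chebyshev problem under a constraint on the weights, with all iterates available. Luner and Grimmer [2024] and Liu [2026] study post-processing of noiseless gradient descent on smooth convex functions. In approximation theory, Newman [1976] showed that the Markov constant of $\operatorname{span}\{x^{t_j}\}$ has order $\sum_j t_j$, which suggests a noiseless speedup of order $k$. Demanet and Townsend [2016] showed that the useful degree for extrapolating a noisy analytic function is logarithmic in the noise level. To our knowledge, no earlier work optimizes the stored times, or treats the memory and noise constraints together.

Let $\delta$ be the target accuracy and $e^{-D}=\tau/\sqrt\kappa$ the relative noise floor. Our main result is that the optimal horizon is

$$T^*\sim\frac{\operatorname{arccosh}^2(1/\delta)}{8N\kappa},\qquad N=\frac{k}{\vartheta_3(e^{-D/k})^2},\qquad \vartheta_3(q)=\sum_{n\in\mathbb Z}q^{n^2}. \tag{1}$$

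Under a mild bound on $k$, this holds throughout the range between the plain and the fully accelerated rates. The optimal times are the points of Zolotarev [1877], known as optimal shifts for the ADI method and related to Green potentials by Gonchar [1969]. The main new step is a comparison inequality showing that no other schedule does better, whatever the estimator.

Section 2 defines the problem and the schedule. Sections 3 and 4 prove upper and lower bounds. Section 5 derives (1), proves uniqueness of the schedule, and treats accuracies so high that the speedup is bounded. Section 6 evaluates the formulas.

## 2. Extrapolation from Snapshots

We use the linear model of Scieur et al. [2017],

$$\tilde x_{t+1}=x^*+G(\tilde x_t-x^*)+\varepsilon_{t+1},\qquad \tilde x_0=x_0,$$

where $G$ is symmetric, $0\preceq G\preceq\rho I$ and $\rho=1-\kappa=e^{-s}$. We normalize $\|x_0-x^*\|\le1$. The $\varepsilon_t$ are martingale differences with $\mathbb E\|\varepsilon_t\|^2\le\tau^2$, where $0<\tau<\sqrt\kappa$. The noiseless iterates $x_t$ satisfy

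$$\mathbb E\|\tilde x_t-x_t\|^2\le\tau^2\min(t,1/\kappa)\le e^{-2D},\qquad D=\log(\sqrt\kappa/\tau). \tag{2}$$

A *schedule* with horizon $T$ is a set of at most $k$ times $t_j\in\{1,\dots,T\}$, chosen before the run. An *estimator* $\hat x$ is any measurable function of $x_0$ and the $\tilde x_{t_j}$, and may use $\kappa$ and $\tau$. We write $T^*$ for the smallest horizon at which some schedule and estimator guarantee $\mathbb E\|\hat x-x^*\|\le\delta$ on every instance, in every dimension. We set

$$\ell=\operatorname{arccosh}(1/\delta),\qquad \xi_j=t_j/T,\qquad S=sT.$$

The schedule comes from a Green potential of the right half-plane $\mathbb C_+$. Write

$$g(z,x)=\log\left|\frac{z+\bar x}{z-x}\right|,\qquad U^\mu(z)=\int g(z,x)\,d\mu(x).$$

We use standard properties of these potentials [Saff and Totik, 1997], and the classical integral

$$\frac1\pi\int_{a^2}^1\frac{dy}{(x^2-y)\sqrt{(y-a^2)(1-y)}}=\frac1{\sqrt{(x^2-a^2)(x^2-1)}}. \tag{3}$$

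The root on the right behaves like $x^2$ at infinity. For $a<x<1$ the principal value of the integral is zero.

Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $a$ and $\sqrt{1-a^2}$. Choose $a\in(0,1)$ so that $\pi K/K'=D/k$. Jacobi's formula $K'=\frac\pi2\vartheta_3(e^{-D/k})^2$ gives

$$N=\frac{\pi k}{2K'}=\frac{D}{2K},\qquad 0.847\min(k,D/\pi)\le N\le\min(k,D/\pi). \tag{4}$$

The inequalities follow from $\pi/2\le\min(K,K')\le1.8541$. The function $N(k,D)$ is increasing in both arguments and homogeneous of degree one. Now define

$$d\mu(t)=\frac{2N}{\pi}\frac{dt}{\sqrt{(t^2-a^2)(1-t^2)}},\qquad a<t<1. \tag{5}$$

By (3), $(U^\mu)'(x)$ equals $2N/\sqrt{(a^2-x^2)(1-x^2)}$ on $(0,a)$ and vanishes on $(a,1)$. Integrating this derivative and the density, we get

$$\mu([a,1])=k,\qquad\int t\,d\mu=N,\qquad U^\mu=D\ \text{ on }[a,1]. \tag{6}$$

Let $y_j$ be the quantiles given by $\mu([y_j,1])=j-1$. We take

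$$t_j=\lfloor Ty_j\rfloor-(j-1),\qquad j=1,\dots,k, \tag{7}$$

and discard nonpositive times. For the measure (5) we have $y_j=\operatorname{dn}\big((j-1)K'/k,\sqrt{1-a^2}\big)$, and we call (7) the *elliptic schedule*.

> **Algorithm 1** (RNA on elliptic snapshots)
>
> **Input:** $T$, $k$, $D$, a lag $m\ge1$ and a regularization parameter $\lambda$.
> 1. Compute the times (7) and run $T+m$ iterations.
> 2. Form the matrix $\tilde R$ with columns $\tilde x_{t_j+m}-\tilde x_{t_j}$.
> 3. Compute $\tilde c=\operatorname{argmin}_{\mathbf 1^Tc=1}\|\tilde Rc\|^2+\lambda\|c\|^2$.
>
> **Output:** $\sum_j\tilde c_j\tilde x_{t_j}$.

Algorithm 1 reads $k$ extra iterates to choose its weights. Our lower bounds apply to it nonetheless. The fixed weights of the next section use only the $k$ snapshots.

## 3. Convergence of Extrapolation from Snapshots

To a real exponential sum $P(u)=\sum_j\beta_je^{-\xi_ju}$ we associate its transform $r$, with

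$$r(z)=\sum_j\frac{\beta_j}{z-\xi_j},\qquad P(u)=\frac1{2\pi i}\oint e^{-uz}r(z)\,dz, \tag{8}$$

where the contour surrounds $[0,1]$. Norms of $P$ are taken on $[0,\infty)$.

Let $p_c(x)=\sum_jc_jx^{t_j}$. If $P(-S)>0$, the weights $c_j=\beta_je^{S\xi_j}/P(-S)$ sum to one and satisfy $p_c(\rho e^{-u/T})=P(u)/P(-S)$. By (2), their expected error is at most

$$B(c)=\max_{[0,\rho]}|p_c|+e^{-D}\|c\|_1=\underbrace{\frac{\|P\|_\infty}{P(-S)}}_{\textbf{Acceleration}}+\underbrace{\frac{\sum_j|\beta_j|e^{S\xi_j-D}}{P(-S)}}_{\textbf{Stability}}. \tag{9}$$

The stability term will be controlled by the products $A_j=\prod_{i\ne j}(t_i+t_j)/|t_i-t_j|$.

**Proposition 3.1 (Stability).** *Let $\mu$ have mass $k$ and a positive density on $(a,1)$. The schedule (7) satisfies*

$$A_j\le e^{U^\mu(y_j)},\qquad 0\le y_j-\xi_j\le k/T,\qquad\sum_j\xi_j\ge\int t\,d\mu-k^2/T.$$

*Proof.* The rounding in (7) ensures $|t_i-t_j|\ge T|y_i-y_j|$ and $t_i+t_j\le T(y_i+y_j)$. Hence $\log A_j\le\sum_{i\ne j}g(y_j,y_i)$.

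The function $g(y_j,\cdot)$ decreases away from $y_j$ on each side. So $g(y_j,y_i)$ is at most its $\mu$-integral over the quantile cell that has endpoint $y_i$ and lies between $y_i$ and $y_j$. These cells are distinct, which gives the first bound. The second is immediate, and the third follows from $\sum_jy_j\ge\int t\,d\mu$. ∎

For the acceleration term we use the Müntz–Legendre functions [Borwein et al., 1994]. Let $\Pi_j(z)=\prod_{i\le j}(z+\xi_i)/(z-\xi_i)$, let $\Pi$ be the full product, and let $\phi_j$ be the sum with transform $\Pi_{j-1}(z)/(z-\xi_j)$. The $\phi_j$ are orthogonal in $L^2(0,\infty)$, with $\|\phi_j\|_2^2=1/(2\xi_j)$ and $\phi_j(0)=1$. With $\Lambda=\sum_j\xi_j$, every $P$ in their span satisfies

$$P(u)^2\le2\Lambda\int_u^\infty P^2,\qquad|\beta_j|\le\sqrt{2\xi_j}\,A_j\|P\|_2. \tag{10}$$

The first inequality is Cauchy–Schwarz in this basis, applied to $P(u+\cdot)$. The second is Müntz's formula for the $L^2$ distance from one exponential to the span of the others.

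**Proposition 3.2 (Acceleration).** *Let $\zeta=(8s\sum_jt_j)^{1/2}=\sqrt{8\Lambda S}$, and let $I_1$ be the modified Bessel function.*

*(i) For every schedule, the weights*

$$c_j\propto t_j\rho^{-t_j}\prod_{i\ne j}\frac{t_j+t_i}{t_j-t_i}\qquad\text{satisfy}\qquad B(c)\le\Big(1+\max_jA_je^{S\xi_j-D}\Big)\frac{\zeta}{2I_1(\zeta)}.$$

*(ii) If $\Lambda\to\infty$, $\zeta$ stays bounded and $\sqrt k\max_jA_je^{S-D}\to0$, then $\min_{\mathbf 1^Tc=1}B(c)\le(1+o(1))/\cosh\zeta$.*

*Proof.* For $h$ continuous on $[0,1]$, put $\alpha_j=\sum_{i<j}\xi_i/\Lambda$ and

$$P_h=\sum_j\frac{\xi_j}\Lambda h(\alpha_j)\phi_j,\qquad\text{so that}\qquad2\Lambda\|P_h\|_2^2=\sum_j\frac{\xi_j}\Lambda h(\alpha_j)^2. \tag{11}$$

(i) Take $h=1$. Then $\|P_1\|_\infty\le1$ by (10). The transform telescopes to $r=(\Pi-1)/(2\Lambda)$. Its residues give the stated weights, with $|\beta_j|=\xi_jA_j/\Lambda$.

As a series in $1/z$, the function $\Pi=\exp\sum_j2\operatorname{artanh}(\xi_j/z)$ dominates $e^{2\Lambda/z}$ coefficient by coefficient. So $P_1(-u)$ has positive Taylor coefficients, and

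$$P_1(-S)\ge\sum_{n\ge0}\frac{(2\Lambda S)^n}{n!\,(n+1)!}=\frac{2I_1(\zeta)}\zeta.$$

We conclude with (9).

(ii) Fix $\theta\in(0,1/3)$ and let $F(w)=\cos((1-3\theta)w)\,(\sin(\theta w)/\theta w)^3$. The function $F(|x|)$ is integrable on $\mathbb R^2$. By the Paley–Wiener theorem, its Fourier transform is continuous and supported in the unit disc. So there is a continuous $h$ with

$$F(2\sqrt v)=\int_0^1h(\alpha)J_0(2\sqrt{\alpha v})\,d\alpha,\qquad\int_0^\infty F(2\sqrt v)^2\,dv=\int_0^1h^2.$$

On the circle $|z|=2\Lambda$ we have $\Pi_{j-1}(z)=\exp(2\Lambda\alpha_j/z+o(1))$. By (8), $\phi_j(v/2\Lambda)=J_0(2\sqrt{\alpha_jv})+o(1)$, uniformly in $j$ and locally uniformly in $v\in\mathbb C$. (A Bessel limit of this kind is due to Stefánsson [2011].) Taking Riemann sums, $P_h(v/2\Lambda)\to F(2\sqrt v)$ locally uniformly.

By (11) the $L^2(dv)$ norms also converge, hence so do the tail integrals. The first bound in (10) then makes the convergence uniform on $[0,\infty)$. Therefore

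$$\|P_h\|_\infty\le1+o(1),\qquad P_h(-S)=F(i\zeta)+o(1)\ge\cosh((1-3\theta)\zeta)-o(1).$$

The second bound in (10) gives $\sum_j|\beta_j|=O(\sqrt k\max_jA_j)$, so the stability term vanishes. Finally let $\theta\to0$. ∎

These weights depend on $\kappa$. RNA competes with them without knowing it.

**Proposition 3.3 (Regularization).** *Let $\lambda=\tau^2(T+m)$. For all fixed weights $c$ that sum to one, Algorithm 1 satisfies*

$$\mathbb E\Big\|\sum_j\tilde c_j\tilde x_{t_j}-x^*\Big\|\le\frac{12\sqrt k}{1-\rho^m}\Big(\max_{[0,\rho]}|p_c|+\sqrt\lambda\,\|c\|_1\Big).$$

*Proof.* Let $R$ be the noiseless version of $\tilde R$, so that $Rc=(G^m-I)p_c(G)(x_0-x^*)$. Let $\mathcal E$ have columns $\tilde x_{t_j}-x_{t_j}$, and let $Z^2=\|\tilde Rc\|^2+\lambda\|c\|^2$. By optimality, $\|\tilde R\tilde c\|\le Z$ and $\|\tilde c\|\le Z/\sqrt\lambda$. The error is thus at most

$$\frac{\|R\tilde c\|}{1-\rho^m}+\|\mathcal E\tilde c\|\le\frac Z{1-\rho^m}\Big(1+\frac{\|\tilde R-R\|_F+\|\mathcal E\|_F}{\sqrt\lambda}\Big).$$

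By (2), the root mean square of $Z$ is at most $\max|p_c|+3\sqrt\lambda\|c\|_1$, and that of the last factor is at most $4\sqrt k$. Apply Cauchy–Schwarz. ∎

## 4. Lower Bounds for Noisy Updates

We first reduce arbitrary estimators to exponential sums, using the rotation argument familiar from lower bounds for linear systems [Nemirovsky, 1992]. In the lower bounds, the time $t_0=0$ is added to the schedule.

**Proposition 4.1 (Reduction).** *Suppose that a schedule and an estimator guarantee error $\delta$. Then there is a sum $P(u)=\sum_{j\ge0}\beta_je^{-\xi_ju}$ such that, with $\bar\beta(\xi)=\sum_{\xi_j\ge\xi}\beta_j$,*

$$\|P\|_\infty\le1,\qquad P(-S)=\cosh\ell,\qquad\int_0^1e^{S\xi}|\bar\beta(\xi)|\,d\xi\le\frac{e^D}{\sqrt{\kappa T}}. \tag{12}$$

*The same holds for any method whose output is an affine combination of $x_0$ and the snapshots, whatever information its weights use.*

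*Proof.* Let $W(c)=\sum_{i=1}^T\big(\sum_{t_j\ge i}c_j\rho^{t_j-i}\big)^2$. By the minimax theorem, some probability measure $\sigma$ on $[0,\rho]$ satisfies

$$\delta_0^2:=\min_{\mathbf 1^Tc=1}\Big[\max_{[0,\rho]}p_c^2+\tau^2W(c)\Big]=\min_{\mathbf 1^Tc=1}\Big[\int p_c^2\,d\sigma+\tau^2W(c)\Big].$$

Only finitely many moments matter, so we may assume that $\sigma$ has finitely many atoms, with masses $\sigma_i$. Let $G$ be diagonal, with these atoms as its first entries and $\rho$ elsewhere. Take $x_0=0$, $x^*=(\sqrt{\sigma_1},\sqrt{\sigma_2},\dots,0,\dots,0)$, and independent $\varepsilon_t\sim\mathcal N(0,\tau^2I/d)$.

As $d\to\infty$, the Gram matrix of the vectors $\tilde x_{t_j}-x^*$ converges in probability to the matrix of the positive definite form $\int p_c^2\,d\sigma+\tau^2W(c)$. Let $\mathcal A$ be the affine hull of the $\tilde x_{t_j}$, which is a linear subspace because $x_0=0$. Then $\operatorname{dist}(x^*,\mathcal A)\to\delta_0$ in probability. This gives $\delta\ge\delta_0$ for outputs in $\mathcal A$.

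For a general estimator, rotate the instance by an independent Haar orthogonal matrix $O$. Let $O'$ be the reflection in $\mathcal A$. Given the noise, $O$ and $OO'$ have the same law and produce the same snapshots. The corresponding minimizers are at distance $2\operatorname{dist}(x^*,\mathcal A)$. The average error is therefore at least $\mathbb E\operatorname{dist}(x^*,\mathcal A)$, and again $\delta\ge\delta_0$.

Let $c$ attain the first minimum and put $\beta_j=c_j\rho^{t_j}/\delta$. The first two claims in (12) follow. For the third, note that

$$\delta^2\ge\tau^2W(c)=\tau^2\delta^2\sum_{i=1}^Te^{2si}\bar\beta(i/T)^2\ge\tau^2\delta^2T\int_0^1e^{2S\xi}\bar\beta(\xi)^2\,d\xi,$$

and apply Cauchy–Schwarz. ∎

Memory limits the number of poles of $r$, and noise limits its size near $[0,1]$. The following measure combines the two constraints. For $a\in(0,1)$ and $z\in\mathbb C_+$ with $|z|>1$, define

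$$\chi(z)=\sqrt{\frac{z^2-1}{z^2-a^2}},\qquad Q_z(t)=\operatorname{Re}\frac{2z\chi(z)}{z^2-t^2},\qquad d\omega_z(t)=\frac{Q_z(t)}\pi\sqrt{\frac{t^2-a^2}{1-t^2}}\,dt\ \text{ on }(a,1),$$

with the principal square root. Let $\Gamma_z=\frac12\big(g(z,\cdot)+g(\bar z,\cdot)\big)-U^{\omega_z}$.

**Proposition 4.2 (Comparison).** *We have $Q_z\ge0$ on $[0,1]$ and $\Gamma_z\ge0$ on $\mathbb C_+$. Moreover, $\Gamma_z$ equals a constant $\gamma_z\in[0,g(z,1)]$ on $[a,1]$, and*

$$\Gamma_z'(x)=Q_z(x)\sqrt{\frac{a^2-x^2}{1-x^2}},\qquad0<x<a. \tag{13}$$

*Let $\nu$ be the counting measure of at most $k+1$ points of $(0,1]$. Let $\hat r\not\equiv0$ be a real rational function whose poles are simple and among these points, with $|\hat r|\le1$ on $i\mathbb R$. Put $v=U^\nu-\log|\hat r|$. For any measure $\mu$ of mass $k$ on $[a,1]$,*

$$\log|\hat r(z)|\le U^\mu(z)+\gamma_z+\int(\log|\hat r|-U^\mu)\,d\omega_z-\int(\gamma_z-\Gamma_z)\,d\nu-\Big(v(z)-\int v\,d\omega_z\Big), \tag{14}$$

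*and the two subtracted terms are nonnegative.*

*Proof.* By symmetry, assume $\operatorname{Im}z\ge0$. Both $\chi(z)$ and $z-t^2/z$ have argument in $[0,\pi/2)$. Their quotient has positive real part, so $Q_z\ge0$.

Substituting $y=t^2$, then using partial fractions and (3), gives

$$(U^{\omega_z})'(x)=\int\frac{2t\,d\omega_z(t)}{t^2-x^2}=\operatorname{Re}\Big[\frac{2z\chi(z)}{z^2-x^2}\Big(\frac1{\chi(z)}-\frac1{\chi(x)}\Big)\Big],\qquad0<x<a.$$

On $(a,1)$ the integral is a principal value, and the term $1/\chi(x)$ disappears. Since $\partial_xg(z,x)=\operatorname{Re}[2z/(z^2-x^2)]$, we obtain (13) and $\Gamma_z'=0$ on $(a,1)$.

The potential $U^{\omega_z}$ is continuous and $\Gamma_z(0)=0$, so $0\le\gamma_z\le g(z,1)$. The function $\Gamma_z$ is superharmonic on $\mathbb C_+\setminus[a,1]$ and vanishes on $i\mathbb R$ and at infinity. By the minimum principle it is nonnegative.

Applying the maximum principle to $\hat r$ times the Blaschke product of $\nu$ shows that $v$ is nonnegative and superharmonic. It is therefore an increasing limit of Green potentials. Since $\Gamma_z\ge0$, each Green potential $U$ satisfies $\frac12(U(z)+U(\bar z))\ge\int U\,d\omega_z$. As $v(z)=v(\bar z)$, we get $v(z)\ge\int v\,d\omega_z$.

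Finally, Fubini's theorem gives

$$(U^\nu-U^\mu)(z)-\int(U^\nu-U^\mu)\,d\omega_z=\int\Gamma_z\,d\nu-k\gamma_z\le\gamma_z-\int(\gamma_z-\Gamma_z)\,d\nu.$$

Substituting $U^\nu=\log|\hat r|+v$ yields (14). ∎

From now on $\eta=k^{-3}$, and $\mathcal R$ is the rectangle $[-2\eta,1+2\eta]\times[-\eta,\eta]$. The constant $C$ may change from line to line.

**Proposition 4.3 (Growth).** *Fix $c_0>0$ and let $k$ be large. Let $\mu$ have mass $k$ on $[a,1]$, with $U^\mu(t)=D-S_0t$ there and $0\le S_0\le k/c_0$. Let $P$ have at most $k+1$ exponents, all in $[0,1]$, and $\|P\|_\infty\le1$. Suppose $|e^{S_0z}r(z)|\le He^D$ on $\partial\mathcal R$, with $H\ge1$. Then*

$$|r(z)|\le Hk^Ce^{U^\mu(z)}\qquad\text{for }\operatorname{Re}z\ge-\eta,\ |z|\ge1+c_0,$$

*where $C$ depends only on $c_0$.*

*Proof.* For $\operatorname{Re}z<0$ we have $r(z)=-\int_0^\infty e^{zu}P(u)\,du$, so

$$|r(z)|\le1/\eta\qquad\text{on }\operatorname{Re}z=-\eta. \tag{15}$$

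Hence $\hat r(z)=\eta e^{-S_0\eta}H^{-1}r((1+\eta)z-\eta)$ is bounded by one on $i\mathbb R$. Its poles are among the points $\hat\xi_j=(\xi_j+\eta)/(1+\eta)\in(0,1]$.

Each factor $\tanh(\pi(z-\xi_j)/4\eta)$ has modulus at most one on $\mathcal R$. Apply the maximum principle to $e^{S_0z}r(z)$ times the product of these factors. On $[a,1]$ this gives

$$\log|\hat r(t)|\le U^\mu(t)+E(t),\qquad E(t)=\sum_j\log\coth\frac{\pi|t-\hat\xi_j|}{4\eta}. \tag{16}$$

We have $\|E\|_{L^3}\le C(k+1)\eta^{1/3}\le C$. For $|z|\ge1+c_0/2$, the density of $\omega_z$ is at most $C(1-t)^{-1/2}$ uniformly in $a$, and this function lies in $L^{3/2}$. Thus $\gamma_z+\int E\,d\omega_z\le C$, and (14) gives $\log|\hat r(z)|\le U^\mu(z)+C$.

In this region $|\nabla U^\mu(z)|\le Ck/|z|^2$. Undoing the change of variable therefore alters $U^\mu$ by only $O(k\eta)$. ∎

To check the hypothesis on $\partial\mathcal R$, we will use the identity

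$$e^{S_0z}r(z)=\frac{P(0)}z+\int_0^1\bar\beta(\xi)\,\partial_\xi\frac{e^{S_0\xi}}{z-\xi}\,d\xi+\int_0^{S_0}e^{z(S_0-u)}P(-u)\,du, \tag{17}$$

which is verified one exponential at a time. Assume (12), with $S_0\le S=O(k)$ and $1/(\kappa T)=O(k)$. The first two terms are then at most $k^Ce^D$ on $\partial\mathcal R$.

## 5. Asymptotic Analysis of the Optimal Horizon

All limits are along sequences of parameters $(k,\kappa,\tau,\delta)$.

**Theorem 5.1.** *Assume that $\ell$ is bounded away from zero, and that*

$$\ell+\log k=o(N),\qquad N=o(\ell/\sqrt\kappa). \tag{18}$$

*Then*

$$T^*\sim\frac{\ell^2}{8N\kappa}=\frac{\vartheta_3(e^{-D/k})^2}{8k}\cdot\frac{\ell^2}\kappa.$$

*This horizon is attained by elliptic schedules. If $\log k=o(\ell)$, it is also attained by Algorithm 1.*

Apart from the term $\log k$, condition (18) says that this horizon is much shorter than the plain horizon, of order $\ell/\kappa$, and much longer than the Chebyshev horizon, of order $\ell/\sqrt\kappa$. It implies $N\to\infty$ and $s\sim\kappa\to0$.

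*Proof. Upper bound.* Fix a small $\theta>0$. Use the elliptic schedule with

$$k'=\min(k,\lceil D/\theta\rceil),\qquad D'=(1-\theta)D,\qquad T=\Big\lceil\frac{(1+\theta)\ell^2}{8N'\kappa}\Big\rceil,$$

where $N'=N(k',D')$. By (4), $N'/N\to1$ uniformly as $\theta\to0$. For fixed $\theta$ we have $k'=O(N)$, and (18) gives $k'^2/T=o(N)$ and $S=o(D)$. Proposition 3.1 and (6) yield

$$\Lambda\sim N',\qquad\zeta^2\sim(1+\theta)\ell^2,\qquad\sqrt k\max_jA_je^{S-D}\le\sqrt k\,e^{S-\theta D}\to0.$$

Along subsequences where $\ell\to\infty$, Proposition 3.2(i) bounds the error by $e^{-(\sqrt{1+\theta}-o(1))\ell}$. Along those where $\ell$ is bounded, we use part (ii). In both cases the error is eventually below $\delta$. Now let $\theta\to0$.

For Algorithm 1, take $m=\lceil T/k\rceil=o(T)$. Then $1/(1-\rho^m)$ and $e^D\sqrt\lambda$ are at most $k^C$. Proposition 3.3 loses a factor $k^C=e^{o(\ell)}$, which the margin above absorbs.

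*Lower bound.* Suppose that the horizon $T=\lfloor(1-\theta)\ell^2/(8N\kappa)\rfloor$ suffices along a subsequence. Take $P$ from Proposition 4.1. By (17) with $S_0=0$, Proposition 4.3 applies to the measure (5) with $H=k^C$. Expanding $U^\mu$ at infinity and using (6),

$$\log|r(z)|\le2N\operatorname{Re}(1/z)+O(N/|z|^3+\log k),\qquad\operatorname{Re}z\ge-\eta,\ |z|\ge2.$$

Proposition 7.1 then gives $8NS\ge(1-o(1))\ell^2$, a contradiction. ∎

In this range, $\log(1/(\tau\sqrt T))=D+O(\log k)$ can replace $D$ in the schedule. Given the horizon and the noise level, Algorithm 1 therefore needs no estimate of $\kappa$.

The two terms discarded from (14) show that the schedule is forced.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, suppose that $D/k$ has a limit in $(0,\infty)$. Consider any schedules that guarantee error $\delta$ with $T\sim T^*$. Then the counting measure of the points $t_j/T$, divided by $k$, has the same weak limit as $\mu/k$, with $\mu$ given by (5).*

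*Proof.* Here $a$ has a limit $a_\infty\in(0,1)$, and $c_1$ denotes a positive constant that may change. Take $P$ from Proposition 4.1. Define $\hat r$ and $E$ as in the proof of Proposition 4.3, with $S_0=0$ and $H=k^C$. Let $\nu$ count the points $\hat\xi_j$, and let $v=U^\nu-\log|\hat r|$.

The function $2z\chi(z)/(z^2-t^2)$ is an odd real series in $1/z$, with leading term $2/z$. Since $|\cos(2n+1)\alpha|\le(2n+1)|\cos\alpha|$, we have $\operatorname{Re}(1/z)\le Q_z\le3\operatorname{Re}(1/z)$ for large $|z|$. By (13) and (5), it follows that $\gamma_z\mu/D\ge c_1\omega_z$.

The minimum principle gives $\Gamma_z\ge\gamma_zU^\mu/D$. Arguing as in Proposition 4.2,

$$v(z)-\int v\,d\omega_z\ge\frac{\gamma_z}D\int v\,d\mu\ge c_1\int v\,d\omega_z.$$

On $[a,1]$, put $v_1=D+E-\log|\hat r|$, which is nonnegative by (16). Then $U^\nu-D=v+E-v_1$, so $|U^\nu-D|\le v+v_1+E$. Inserting these bounds and (13) into (14), we get for large $|z|$

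$$\log|\hat r(z)|\le U^\mu(z)+C-c_1\Delta\operatorname{Re}(1/z),$$

where

$$\Delta=\int_a^1|U^\nu(t)-D|\sqrt{t-a}\,dt+\int(a-t)_+^{3/2}\,d\nu(t).$$

If $\Delta/k$ stayed away from zero along a subsequence, Proposition 7.1 would apply with $M=(1-\theta)N$ for some $\theta>0$. This contradicts $T\sim T^*$. Hence $\Delta=o(k)$.

Let $\mu_\infty=\lim\mu/k$, and let $\nu_\infty$ be a limit point of $\nu/k$. Then $\nu_\infty$ is carried by $[a_\infty,1]$, and $U^{\nu_\infty}=U^{\mu_\infty}$ almost everywhere on this interval. By lower semicontinuity, $U^{\nu_\infty}\le U^{\mu_\infty}$ everywhere on it. Since $\mu_\infty$ has a density,

$$\int(U^{\nu_\infty}-U^{\mu_\infty})\,d(\nu_\infty-\mu_\infty)\le0.$$

Green energy is positive definite, so $\nu_\infty=\mu_\infty$. ∎

We now consider accuracies for which $\ell$ is comparable to $k$ and $D$. For $0<\ell<D$, define $S^*>0$ and $0<a<1<b$ by

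$$S^*\int_0^a\psi=D,\qquad S^*\int_a^1\psi=\pi k,\qquad S^*\int_1^b\psi=D-\ell,\qquad\psi(t)=\frac{b^2-t^2}{\sqrt{|(t^2-a^2)(1-t^2)|}}. \tag{19}$$

This system has exactly one solution. To see this, glue the rectangle $(0,D)\times(-\pi k,0)$ to the first quadrant along the segment $(0,\ell)$. Map the first quadrant conformally onto this polygon, sending $0$, $1$ and $\infty$ to $-i\pi k$, the corner $D$ of the rectangle, and $\infty$. By the Schwarz–Christoffel formula, the map has derivative $S^*(z^2-b^2)/\sqrt{(z^2-a^2)(z^2-1)}$, and (19) lists the side lengths. Conversely, any solution of (19) defines this map.

By invariance of domain, the solution is continuous in $(k,D,\ell)$. Scaling these three parameters scales $S^*$ and leaves $a$ and $b$ unchanged.

The measure $d\mu=(S^*/\pi)\psi\,dt$ on $(a,1)$ has mass $k$. By (3), the function $V(x)=S^*x+U^\mu(x)$ satisfies

$$V=D\ \text{ on }[a,1],\qquad V(b)=\ell,\qquad V'(b)=0. \tag{20}$$

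In particular $S^*<\ell$.

**Theorem 5.3.** *Suppose $\kappa\to0$, $k\to\infty$ and $0<\lim\ell/k<\lim D/k<\infty$. Then $T^*\sim S^*(k,D,\ell)/\kappa$.*

*Proof. Upper bound.* Fix a small $\theta>0$. Let $S'$, $b$ and $\mu$ correspond to $(k,(1-\theta)D,(1+\theta)\ell)$. Take $T=\lceil(S'+\theta D/2)/s\rceil$, the schedule (7) for this $\mu$, and the sum $P_1$ of Proposition 3.2. By Proposition 3.1 and (20),

$$A_je^{S\xi_j-D}\le e^{s-\theta D/2}\to0.$$

Since $k/T\to0$, the transform $r=(\Pi-1)/(2\Lambda)$ satisfies

$$\log r(b)=U^\mu(b)+o(k),\qquad-(\log r)'(b)=S'+o(k),\qquad(\log r)''(b)=O(k).$$

The last two quantities are the mean and variance of the probability density $e^{-bu}P_1(-u)/r(b)$ on $u\ge0$. By Chebyshev's inequality, half of its mass lies within $o(k)$ of $S'$, hence below $S$. As $P_1(-u)$ is increasing,

$$P_1(-S)\ge r(b)e^{bS'-o(k)}=e^{(1+\theta)\ell-o(k)}.$$

By (9), the error is eventually below $\delta$. Now let $\theta\to0$.

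*Lower bound.* Suppose that $T=\lfloor(1-\theta)S^*/\kappa\rfloor$ suffices along a subsequence. By continuity, $S=S^*(k,D,\ell')$ for some $\ell'\in(S,\ell)$, and $\limsup\ell'/\ell<1$. Let $b$ and $\mu$ correspond to $(k,D,\ell')$. Then $b$ stays in a compact subset of $(1,\infty)$.

Take $P$ from Proposition 4.1, and put $X=\max_{0\le u\le S}e^{S-u}|P(-u)|$. By (17) with $S_0=S$, Proposition 4.3 applies with $H=k^C\max(1,Xe^{-D})$.

Integrate (8) around the rectangle $[-\eta,b]\times[-k,k]$. On the right side $U^\mu(z)\le U^\mu(b)$, on the horizontal sides $U^\mu=O(1)$, and on the left side we use (15). This gives $|P(-u)|\le Hk^Ce^{ub+U^\mu(b)}$ for $u\ge0$. By (20),

$$X\le k^Ce^{\ell'}\max(1,Xe^{-D}).$$

Since $k^Ce^{\ell'-D}\to0$, the maximum must equal one. Then $\cosh\ell\le X\le k^Ce^{\ell'}$, a contradiction. ∎

## 6. Numerical Values

The table evaluates the formulas of Section 2. The optimal snapshots lie in $[aT,T]$, and accumulate at both ends of this window.

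| Precision per snapshot $D/k$ | $1$ | $2$ | $\pi$ | $4$ | $6$ |
|---|---|---|---|---|---|
| Start of the window $a$ | 0.029 | 0.330 | 0.707 | 0.864 | 0.980 |
| Efficiency $N/k$ | 0.318 | 0.619 | 0.847 | 0.931 | 0.990 |

By (4), $N$ is a symmetric function of $k$ and $D/\pi$. One snapshot thus plays the same role as a factor $e^\pi$ in the noise level. With $k=D/\pi$ snapshots, we already get over 84% of the speedup available from any larger $k$ allowed by (18).

For equally spaced snapshots, the sum $P$ in (12) is a polynomial of degree $k$ in $e^{-u/k}$. The extremal property of Chebyshev polynomials gives $\ell\le k\operatorname{arccosh}(2e^{S/k}-1)$. Under (18), this forces $T\ge(1-o(1))\ell^2/(4k\kappa)$. Equal spacing therefore needs, asymptotically, at least $2N/k$ times the optimal horizon. This factor is $1.69$ at $D=\pi k$, and tends to $2$ at low noise.

These results concern one extrapolation of the linear model, with a schedule fixed in advance. They do not cover restarts, which change the trajectory. The bounds in Propositions 3.1, 3.2(i) and 3.3 hold for every $k$, while the optimality statements are asymptotic.

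## 7. Appendix

### 7.1 Missing proposition

**Proposition 7.1.** *Let $M\le k$, let $\ell$ be bounded away from zero, and assume $\ell+\log k=o(M)$. Let $P$ be real sums with exponents in $[0,1]$, such that $\|P\|_\infty\le1$ and $P(-S)=\cosh\ell$ with $S>0$. Suppose that*

$$\log|r(z)|\le2M\operatorname{Re}(1/z)+O(M/|z|^3+\log k)$$

*for $\operatorname{Re}z\ge-\eta$ and $|z|$ larger than a fixed constant. Then $8MS\ge(1-o(1))\ell^2$.*

*Proof.* Let $F(w)=P(w^2/8M)$, so that $|F|\le1$ on $\mathbb R$. Choose $Y$ with $\ell+\log k=o(Y)$ and $Y=o(M)$. Let $w=Ye^{i\varphi}$ with $0\le\varphi\le\pi$. Integrate (8) over the boundary of $\{|z|<4M/Y,\ \operatorname{Re}z>-\eta\}$, whose length is $e^{o(Y)}$.

On the arc $z=(4M/Y)e^{i\alpha}$, the error term in the hypothesis is $o(Y)$, and

$$\operatorname{Re}\Big(\frac{2M}z-\frac{zw^2}{8M}\Big)=Y\sin\varphi\,\sin(\alpha+\varphi)\le\operatorname{Im}w.$$

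On the vertical segment, (15) gives $|r|\le e^{o(Y)}$, and

$$\operatorname{Re}\Big(-\frac{zw^2}{8M}\Big)\le\frac Y2|\sin2\varphi|+o(Y)\le\operatorname{Im}w+o(Y).$$

The subharmonic function $\log|F(w)|-\operatorname{Im}w$ is thus at most $o(Y)$ on the upper semicircle $|w|=Y$, and at most zero on its diameter. Seen from $|w|\le Y/2$, the semicircle has harmonic measure at most $C\operatorname{Im}w/Y$. By symmetry,

$$|F(w)|\le e^{(1+o(1))|\operatorname{Im}w|},\qquad|w|\le Y/2. \tag{21}$$

Suppose $\sqrt{8MS}\le(1-\theta)\ell$ along a subsequence, and recall that $F(i\sqrt{8MS})=\cosh\ell$. If $\ell$ is unbounded, this contradicts (21).

Otherwise we may assume that $\ell$ converges and, by Montel's theorem, that $F$ converges locally uniformly. The limit is entire of exponential type at most one, and is real and bounded by one on $\mathbb R$. Such a function has modulus at most $\cosh y$ at $iy$ [Duffin and Schaeffer, 1938]. This gives $\cosh\ell\le\cosh((1-\theta)\ell)$ in the limit, again a contradiction. ∎
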